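\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Tr}{\mathsf{T}}\newcommand{\Hr}{\mathsf{H}}
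\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Graph Ergodicity Without a Spectral Gap:\\ A Sharp Weak Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weak law of large numbers (WLLN) of Gama and Ribeiro says that diffusing one realization of a stationary graph signal recovers the ensemble mean at the best node of the graph. Its proof needs the largest eigenvalue of the shift to be separated from the others. This paper removes that requirement and treats all nodes. We rank the $N$ nodes by error probability and determine the worst case at every rank $m$, up to absolute constants, in terms of the number of diffusion steps and the ratio $W$ of the largest to the smallest edge weight. On connected undirected unweighted graphs, the worst-case variance at rank $m$ has order $m^{1/4}/\sqrt{N}$ up to a transition at $m=N^{2/3}$, and order $\log\log N/\log N$ at the median. Convergence at some node is guaranteed exactly when $W=o(N)$, and at almost all nodes exactly when $W=N^{o(1)}$. We also find the optimal rates among graph filters with bounded response. A Fej\'er filter attains them at all ranks, and gives the classical bound $\mathcal{O}(1/N\eps^2)$ at the best node of every connected undirected unweighted graph.
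\end{abstract}

\begin{IEEEkeywords}
Graph signal processing, ergodicity, law of large numbers, spectral gap, walk distance, optimal rates
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}

Ergodicity makes it possible to learn the mean of a random process from one realization. For a stationary time signal with bounded power spectral density (PSD), the weak law of large numbers (WLLN) quantifies this: the average of $N$ samples misses the mean by more than $\eps$ with probability $\mathcal{O}(1/N\eps^2)$. Graph signal processing replaces the time shift by a matrix $\bS$ supported on the edges of a graph \cite{sandryhaila13}, and wide sense stationary (WSS) signals can be defined with respect to such a shift \cite{perraudin17,marques17}.

Gama and Ribeiro \cite{gama19} introduced the corresponding realization average, called the \emph{graph shift average}, and gave a WLLN for it. Suppose that the largest eigenvalue $\lambda_1$ of $\bS$ exceeds one and that all others satisfy $|\lambda_n|/\lambda_1=o(N^{-\delta/(2(N-1))})$ for some $\delta>0$. Their Theorem~1 bounds the error probability by $p_1/(N\eps^2)+o(N^{-\delta})$ at the best node and by $p_1/\eps^2+o(N^{-\delta})$ at the worst, where $p_1$ is the PSD at $\lambda_1$. The theorem is also stated for $\lambda_1=1$, but that case needs an additional hypothesis (Remark~\ref{rmk_compare}). It thus leaves open what happens on networks with bottlenecks, which have many eigenvalues near $\lambda_1$. It also does not say how many nodes obtain a good estimate.

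The closest results that need no spectral gap come from probability and spectral graph theory. For lazy simple random walk, Lyons and Oveis Gharan \cite{lyons18} show that the $t$-step return probability exceeds its limit by $\mathcal{O}(t^{-1/2})$ on regular graphs, and by $\mathcal{O}(t^{-1/3})$ on average over the nodes of any connected graph. Oliveira and Peres \cite{oliveira19} obtain $\mathcal{O}(t^{-1/2}d_k/d_{\min})$ at a node of degree $d_k$. These bounds concern the normalized adjacency matrix, whose leading eigenvector is given by the degrees. They do not cover the adjacency matrix of an irregular graph, whose leading eigenvector can decay exponentially along paths. For that matrix, Fr\k{a}czyk, Hayes, Sudan and Zhao \cite{fraczyk24}, extending Jiang, Tidor, Yao, Zhang and Zhao \cite{jiang21}, bound the fraction of eigenvalues within relative distance $1/t$ of the top by $\mathcal{O}(\log(\Delta W)/\log t)$ in large graphs. Here $\Delta$ is the maximum degree and $W$ is the weight ratio. This controls an average over nodes, at a logarithmic rate.

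In this paper we find the worst-case error at the $m$th best node for every $m$, with no assumption on spectral gaps or degrees. The error can indeed be logarithmic at most nodes, yet every connected graph with comparable weights has many nodes where it is polynomially small. No bound on the average can detect these nodes. We count them through a packing argument in Chebotarev's walk distance \cite{chebotarev12}.

After fixing the model (Sec.~\ref{sec_prelim}), we bound the variance of the graph shift average by the diagonal of a resolvent (Prop.~\ref{prop_compare}). Ranking the diagonal entries gives the WLLN, which comes with a matching lower bound (Thm.~\ref{thm_wlln}). We specialize it to unweighted graphs (Cor.~\ref{cor_unweighted}) and deduce the exact weight ratios that ergodicity tolerates (Cor.~\ref{cor_weights}). We then solve the same problem for graph filters with bounded response (Sec.~\ref{sec_filters}). Three families of graphs account for all the lower bounds (Sec.~\ref{sec_extremal}), and Sec.~\ref{sec_conclusions} concludes.

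\section{Graph Shift Averages and Their Errors}\label{sec_prelim}

A \emph{shift} is a nonnegative, normal, irreducible matrix $\bS\in\mathbb{R}^{N\times N}$. It represents a strongly connected weighted graph, which may have self-loops. Write $\bS=\bV\diag(\lambda_1,\dots,\lambda_N)\bV^{\Hr}$ with $\bV=[v_{k,n}]$ unitary. By the Perron--Frobenius theorem we can take $\lambda_1\ge|\lambda_n|$ for all $n$, with $\lambda_1$ simple and its eigenvector $\bv_1$ positive. The \emph{weight ratio} of $\bS$ is its largest entry divided by its smallest nonzero entry. Logarithms are natural, $\be_k$ is the $k$th canonical vector, and $c$ denotes a positive absolute constant that may change between occurrences. We write $\asymp$ for equality up to absolute constant factors.

\begin{definition}[Graph shift average \cite{gama19}]
The graph shift average of a signal $\bx$ with $L$ taps is
\begin{equation}\label{eq_average}
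\hat{\bmu}_L=f(\bS/\lambda_1)\bx,\qquad
f(z)=\frac{\sum_{\ell=0}^{L-1}\lambda_1^\ell z^\ell}{\sum_{\ell=0}^{L-1}\lambda_1^\ell}.
\end{equation}
\end{definition}

Computing \eqref{eq_average} takes $L-1$ rounds of communication between neighbors. The WLLN in \cite{gama19} concerns $L=N$. We call $\bS$ \emph{admissible} in any of the following cases:
\begin{itemize}
\item[(a)] $\lambda_1=1$;
\item[(b)] $\lambda_1>1$ and $\bS$ is symmetric;
\item[(c)] $\lambda_1>1$ and $|\lambda_n|<\lambda_1$ for all $n\ge2$.
\end{itemize}
The strict inequality in (c) only says that the graph is aperiodic. The shifts in \cite[Thm.~1]{gama19} are admissible, and every shift becomes admissible after division by $\lambda_1$.

\subsection{Stationary Signals and Ranked Errors}

\begin{definition}[WSS graph signal \cite{marques17,gama19}]
A random vector $\bx\in\mathbb{R}^N$ is WSS with respect to $\bS$ if its mean is $\bmu=\mu\bv_1$ for some $\mu\in\mathbb{R}$ and its covariance is $\bV\diag(p_1,\dots,p_N)\bV^{\Hr}$. The numbers $p_n$ form its PSD. The signal is white with power $p$ if all $p_n$ equal $p$.
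\end{definition}

Let $h$ be a real polynomial with $h(1)=1$. The estimator $h(\bS/\lambda_1)\bx$ is unbiased because $h(\bS/\lambda_1)\bv_1=\bv_1$. Sort the $N$ probabilities $\mathbb{P}(|[h(\bS/\lambda_1)\bx-\bmu]_k|>\eps)$ as
\[
P_{(1)}(h,\eps)\le P_{(2)}(h,\eps)\le\dots\le P_{(N)}(h,\eps).
\]
A bound on $P_{(m)}$ is a guarantee for $m$ different nodes. The two bounds in \cite[Thm.~1]{gama19} concern $m=1$ and $m=N$.

\section{Graph Ergodicity Without a Spectral Gap}\label{sec_ergodicity}

We first reduce the study of $P_{(m)}$ to a question about symmetric matrices (Sec.~\ref{subsec_variance}) and then answer that question (Sec.~\ref{subsec_wlln}).

\subsection{Variance of Graph Shift Averages}\label{subsec_variance}

Define the \emph{noise gain} of $h$ at node $k$ as
\[
g_k(h)=\sum_{n=1}^N|h(\lambda_n/\lambda_1)|^2|v_{k,n}|^2 .
\]
The variance of the estimator at $k$ is the same sum with the $n$th term multiplied by $p_n$. If all $p_n\le p$, Chebyshev's inequality gives, as in \cite[Lemma~1]{gama19},
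\begin{equation}\label{eq_chebyshev}
\mathbb{P}\big(|[h(\bS/\lambda_1)\bx-\bmu]_k|>\eps\big)\le p\,g_k(h)/\eps^2 .
\end{equation}

Inequality \eqref{eq_chebyshev} is tight up to a constant, at many nodes simultaneously. Given $g>0$, put $\beta=\min\{1,pg/\eps^2\}$ and
\begin{equation}\label{eq_signal}
\bx=\bmu+\sqrt{p/\beta}\;\xi\bw,
\end{equation}
where $\bw$ is a standard Gaussian vector and $\xi$ is an independent Bernoulli variable with mean $\beta$. This signal is white with power $p$. Conditionally on $\xi=1$, the error at any node with $g_k(h)\ge g$ is centered Gaussian with variance at least $\eps^2$. If there are at least $N-m+1$ such nodes, then
\begin{equation}\label{eq_tight}
P_{(m)}(h,\eps)\ge0.3\min\{1,pg/\eps^2\}.
\end{equation}

It therefore suffices to rank the noise gains. For a symmetric shift $\bB$ with largest eigenvalue $\lambda$, and for $t\ge1$, let
\begin{equation}\label{eq_resolvent}
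\bR=\big(\bI+t(\bI-\bB/\lambda)\big)^{-1}
=\frac1{1+t}\sum_{j\ge0}\Big(\frac{t}{1+t}\frac{\bB}{\lambda}\Big)^j ,
\end{equation}
and write $\rho_k=R_{kk}$. All entries of $\bR$ are positive, and its eigenvalues lie in $(0,1]$. Rescaling $\bB$ does not change $\bR$.

\begin{proposition}\label{prop_compare}
Let $\bS$ be admissible and $t=L$. In cases (a), (b) and (c), respectively, set
\[
\bB=\bS+\bS^{\Tr},\qquad \bB=\bS,\qquad
\bB=\begin{bmatrix}\mathbf{0}&\bS\\ \bS^{\Tr}&\mathbf{0}\end{bmatrix}.
\]
Then $\bB$ is a symmetric shift. For $1\le k\le N$ we have $g_k(f)\le3\rho_k$ in case (a), and $g_k(f)\le4\rho_k$ in cases (b) and (c). In case (c) we also have $\rho_{N+k}=\rho_k$.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app_compare}.
\end{proof}

\subsection{A Sharp Weak Law of Large Numbers}\label{subsec_wlln}

For $t\ge16$, $W\ge1$ and $0\le\alpha<1$, define
\begin{multline}\label{eq_rate}
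\Phi_t(\alpha)=\min\bigg\{1,\ \sqrt{\frac Wt}+\Big(\frac{W^2\alpha}{t}\Big)^{1/4}\\
+\frac{\alpha}{1-\alpha}\,\frac{\log(\alpha^{-1}W\log t)}{\log t}\bigg\},
\end{multline}
where the last term is zero at $\alpha=0$. This function is the worst-case rate of the graph shift average.

\begin{theorem}[Sharp WLLN]\label{thm_wlln}
Let $16\le L\le N$, $1\le m\le N$, $W\ge1$ and $p,\eps>0$. Put $\alpha=(m-1)/N$. For every admissible shift on $N$ nodes with weight ratio at most $W$, and every WSS signal with PSD at most $p$,
\begin{equation}\label{eq_upper}
P_{(m)}(f,\eps)\le\frac{3000\,p}{\eps^2}\,\Phi_L(\alpha).
\end{equation}
Conversely, there exist an admissible symmetric shift on $N$ nodes with weight ratio at most $W$, and a white signal with power $p$, such that
\begin{equation}\label{eq_lower}
P_{(m)}(f,\eps)\ge c\min\Big\{1,\frac{p}{\eps^2}\,\Phi_L(\alpha)\Big\}.
\end{equation}
For $W=1$ this shift is the adjacency matrix of a simple graph.
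\end{theorem}

Since probabilities are at most one, the bounds agree up to an absolute constant for all values of the parameters. The $m$ nodes that the proof provides for \eqref{eq_upper} depend only on $\bS$ and $L$. Moreover, $N$ enters only through $\alpha$. The number of rounds that guarantees a given accuracy at a given fraction of the nodes thus does not grow with the network.

The proof uses four lemmas. Lemmas~\ref{lem_geometry} and~\ref{lem_shared} describe a geometry associated with $\bR$, Lemma~\ref{lem_rank} uses it to rank the $\rho_k$, and Lemma~\ref{lem_extremal} supplies the converse. In the first three, $\bB=[b_{ij}]$ is a symmetric shift on $N$ nodes, scaled so that its nonzero entries lie in $[1,W]$. In particular $\lambda\ge1$. Let $\cN(i)=\{j:b_{ij}>0\}$ and
\[
D(i,j)=-\log\frac{R_{ij}}{\sqrt{\rho_i\rho_j}} .
\]
Chebotarev \cite[Lemmas~2--4]{chebotarev12} proved that this formula defines a metric whenever $\bR$ is a positive multiple of $(\bI-s\bB)^{-1}$ with $0<s<1/\lambda$, as it is here. From now on, distances and balls refer to $D$.

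\begin{lemma}[Walk geometry]\label{lem_geometry}
The following hold for $t\ge1$.
\begin{itemize}
\item[(i)] For every $i$ and $r\ge0$, $\sum_{j:D(i,j)\le r}\rho_j\le e^{2r}$.
\item[(ii)] If $i\ne j$ are adjacent, then
\[
D(i,j)\le\frac{\lambda}{2t\sqrt{\rho_i\rho_j}},\qquad \rho_j\ge\frac{\rho_i}{(2\lambda)^2}.
\]
\item[(iii)] If $\rho_j\ge\sigma\ge2/t$ for all $j\in\cN(i)\cup\{i\}$, then $\sum_{j\in\cN(i)}\rho_j\ge\lambda\sigma/(2W)$.
\item[(iv)] $\tr\bR\le N(4W/\lambda+2/t)$.
\end{itemize}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app_rank}.
\end{proof}

By (i), a ball holds few nodes with large $\rho$. By (ii), edges between such nodes are short. A path that travels far must therefore pass through nodes with small $\rho$. Many paths might use the same such node, and the next lemma limits this sharing.

\begin{lemma}[Shared neighbors]\label{lem_shared}
Let $\cT\subseteq\cN(j)\setminus\{j\}$ for some node $j$. If the nodes of $\cT$ have pairwise distances at least $1$, and $\rho_i\ge\sigma>0$ for $i\in\cT$, then $|\cT|\le1+4\lambda^2/(t\sigma)$.
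\end{lemma}
\begin{proof}
Given in Appendix~\ref{app_rank}.
\end{proof}

Lemma~\ref{lem_shared} is responsible for the fourth root in \eqref{eq_rate}. Together with Lemma~\ref{lem_geometry} it gives the central estimate.

\begin{lemma}[Ranked resolvent bound]\label{lem_rank}
If $16\le t\le2N^2$ and $\alpha=(m-1)/N$, the $m$th smallest of $\rho_1,\dots,\rho_N$ is at most $500\,\Phi_t(\alpha)$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app_rank}.
\end{proof}

For the converse, let $\bPi$ be the orthogonal projection onto the eigenvectors of a symmetric shift with eigenvalues in $[(1-1/t)\lambda_1,\lambda_1]$. Write $\nu_k=\|\bPi\be_k\|^2$.

\begin{lemma}[Extremal graphs]\label{lem_extremal}
Let $N\ge16$, $16\le t\le2N^2$, $W\ge1$ and $\alpha=(m-1)/N$ with $1\le m\le N$. Some connected undirected graph on $N$ nodes with weights in $[1,W]$, simple if $W=1$, has $\nu_k\ge c\,\Phi_t(\alpha)$ at $N-m+1$ or more nodes.
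\end{lemma}
\begin{proof}
The graphs are built in Sec.~\ref{sec_extremal} and analyzed in Appendix~\ref{app_extremal}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm_wlln}]
Apply Lemma~\ref{lem_rank} with $t=L$ to the matrix $\bB$ of Prop.~\ref{prop_compare}. In case (a), $\bB$ has weight ratio at most $2W$, and doubling $W$ at most doubles \eqref{eq_rate}. The $m$th smallest gain is then at most $3\cdot2\cdot500\,\Phi_L(\alpha)$. In case (b) it is at most $2000\,\Phi_L(\alpha)$. In case (c), each $\rho_k$ is listed twice among the $2N$ diagonal entries, so we use rank $2m-1$. Since $(2m-2)/(2N)=\alpha$, we again get $2000\,\Phi_L(\alpha)$. Now \eqref{eq_upper} follows from \eqref{eq_chebyshev}.

For the converse, let $\bS$ be the adjacency matrix given by Lemma~\ref{lem_extremal} with $t=L$. For $z\in[1-1/L,1]$ we have $f(z)\ge z^{L-1}\ge1/e$. Hence
\begin{equation}\label{eq_gain_nu}
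g_k(f)\ge\nu_k/e^2 ,
\end{equation}
and \eqref{eq_tight} gives \eqref{eq_lower}.
\end{proof}

We now read off two special cases.

\medskip\noindent\textbf{Unweighted graphs.} With $W=1$ and $L=N$, the rate passes through three regimes as the rank increases.

\begin{corollary}[Rates on unweighted graphs]\label{cor_unweighted}
For $W=1$ and $L=N$, the rate $\Phi_N(\alpha)$ in Thm.~\ref{thm_wlln} has order
\[
\begin{cases}
m^{1/4}/\sqrt N, & 1\le m\le N^{2/3},\\[4pt]
\dfrac mN\,\dfrac{\log((N/m)\log N)}{\log N}, & N^{2/3}\le m\le N/2,\\[8pt]
\min\Big\{1,\dfrac{N\log\log N}{(N-m+1)\log N}\Big\}, & N/2\le m\le N.
\end{cases}
\]
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app_special}.
\end{proof}

For example, fix $p$ and $\eps$. Every connected undirected unweighted graph then has a node with error probability $\mathcal{O}(N^{-1/2})$, and $N^{2/3}$ nodes with error probability $\mathcal{O}(N^{-1/3})$. At $99\%$ of its nodes the error probability is $\mathcal{O}(\log\log N/\log N)$. None of these orders can be lowered.

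\medskip\noindent\textbf{Weighted graphs.} Very light edges can make a connected graph behave like a disconnected one. Thm.~\ref{thm_wlln} locates the point at which this happens.

\begin{corollary}[Thresholds for ergodicity]\label{cor_weights}
Fix $p,\eps>0$ and a sequence $W_N\ge1$, and let $L=N$. Let $P^*_{(m)}$ be the supremum of $P_{(m)}(f,\eps)$ over admissible shifts on $N$ nodes with weight ratio at most $W_N$ and WSS signals with PSD at most $p$. Then $P^*_{(1)}\to0$ if and only if $W_N=o(N)$. There is a sequence $m_N=N-o(N)$ with $P^*_{(m_N)}\to0$ if and only if $\log W_N=o(\log N)$.
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app_special}.
\end{proof}

\begin{remark}[Relation to the earlier WLLN]\label{rmk_compare}
Let $\eta=\max_{n\ge2}|f(\lambda_n/\lambda_1)|$. The $m$th smallest $|v_{k,1}|^2$ is at most $1/(N-m+1)$, so the argument of \cite{gama19} gives
\[
P_{(m)}(f,\eps)\le\frac1{\eps^2}\Big(\frac{p_1}{N-m+1}+p\eta^2\Big).
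\]
This is the better bound when a spectral gap makes $\eta$ negligible. Thm.~\ref{thm_wlln} applies however close $\eta$ is to one.

The condition $\lambda_1=1$ does not make $\eta$ small, because $|1-\lambda_n|$ may vanish as $N$ grows. Take the graph of Prop.~\ref{prop_cycle} with $W=t=L=N$, and divide its adjacency matrix by $N+2$, so that $\lambda_1=1$. By \eqref{eq_gain_nu}, a white Gaussian signal gives errors of variance at least $p/(2\pi e^2)$ at every node. Hence $P_{(1)}$ does not tend to zero, and the case $\lambda_1=1$ of \cite[Thm.~1]{gama19} cannot hold without a further assumption.
\end{remark}

\begin{remark}[Relation to eigenvalue counts]
For $\alpha$ bounded away from zero, an upper bound of the order in Lemma~\ref{lem_rank} can also be extracted from the net removal method of \cite{jiang21,fraczyk24}, combined with a trace bound to dispose of large degrees. The main new content of the lemma is the range $m=o(N)$, which contains all the polynomial rates.
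\end{remark}

\begin{remark}[Periodic directed graphs]
Admissibility cannot be dropped. If $\bS$ is twice the adjacency matrix of the directed cycle and $L=N$, then $g_k(f)=\sum_{\ell<N}4^\ell/(\sum_{\ell<N}2^\ell)^2\ge1/3$ at every node.
\end{remark}

\section{Optimal Mean Estimation with Bounded Graph Filters}\label{sec_filters}

The filter with the least mean squared error is the projection onto $\bv_1$ \cite[Thm.~2]{gama19}. Designing it requires the whole spectrum, implementing it may take $N$ taps, and its response between eigenvalues is uncontrolled. We ask what can be achieved on undirected graphs by filters that amplify no frequency in $[-\lambda_1,\lambda_1]$.

A \emph{bounded filter with $L$ taps} is a real polynomial $h$ of degree less than $L$ with $h(1)=1$ and $|h|\le1$ on $[-1,1]$. The polynomial $f$ in \eqref{eq_average} is one example. Another is the normalized Fej\'er kernel, defined by
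\begin{equation}\label{eq_fejer}
h_L(\cos\omega)=\frac{\sin^2(L\omega/2)}{L^2\sin^2(\omega/2)} .
\end{equation}
The only spectral information needed to apply $h_L$ is $\lambda_1$. Polynomial acceleration of averaging is an established idea. In particular, Berthier, Bach and Gaillard \cite{berthier20} use it on networks of known spectral dimension without relying on a gap. Lemmas~\ref{lem_rank} and~\ref{lem_extremal} determine its effect on arbitrary connected graphs.

\begin{theorem}[Optimal bounded filters]\label{thm_filters}
Let $N,L,m,W,p,\eps,\alpha$ be as in Thm.~\ref{thm_wlln}. For every symmetric shift on $N$ nodes with weight ratio at most $W$, and every WSS signal with PSD at most $p$,
\[
P_{(m)}(h_L,\eps)\le\frac{1500\,p}{\eps^2}\,\Phi_{L^2}(\alpha).
\]
Conversely, there are such a shift and signal for which every bounded filter $h$ with $L$ taps satisfies
\[
P_{(m)}(h,\eps)\ge c\min\Big\{1,\frac p{\eps^2}\,\Phi_{L^2}(\alpha)\Big\}.
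\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app_filters}.
\end{proof}

Taking $L=N$ and $m=1$ gives
\[
P_{(1)}(h_N,\eps)\le\frac{1500\,p\sqrt W}{N\eps^2}.
\]
For bounded $W$, the classical rate is therefore available at some node of every connected undirected graph. At the median node of an unweighted graph, in contrast, the worst-case order remains $\log\log N/\log N$. This is so even if the bounded filter is chosen with full knowledge of the graph.

\section{Extremal Graphs}\label{sec_extremal}

Each term of \eqref{eq_rate} is produced by its own family of graphs. Let $N,t,W,m,\alpha$ be as in Lemma~\ref{lem_extremal}. For $\alpha>0$ put
\begin{equation}\label{eq_tau}
X=\frac{W\log t}{\alpha},\qquad \tau=\frac{\log t}{\log X}.
\end{equation}
Since $t\ge16$, we have $X>e$ and $\tau\le\log t$. Denote the three terms, each truncated at one, by
\begin{gather*}
\phi_1=\min\{1,\sqrt{W/t}\},\qquad
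\phi_2=\min\{1,(W^2\alpha/t)^{1/4}\},\\
\phi_3=\min\Big\{1,\frac{\alpha}{(1-\alpha)\tau}\Big\},
\end{gather*}
with $\phi_3=0$ if $\alpha=0$. The propositions in this section are proved in Appendix~\ref{app_extremal}.

\subsection{Cycles}

Take the undirected cycle on $N$ nodes with unit weights. If $W\ge2$, add $W\bI$ to its adjacency matrix. Diffusion on this graph is equally slow at all nodes.

\begin{proposition}\label{prop_cycle}
Every node has $\nu_k\ge\max\{1/N,\phi_1/(2\pi)\}$.
\end{proposition}

\subsection{Blocks Attached to Hubs}

Suppose that
\begin{equation}\label{eq_hub_range}
1/t\le\alpha\le\min\{\phi_2,1/2\},\qquad N\ge16/\phi_2 .
\end{equation}
Choose an even integer $d\in[5/\phi_2,7/\phi_2]$. Arrange $m-1$ nodes, called hubs, in a path with unit weights. At least $N/2\ge d+1$ nodes remain. Split them into $q$ blocks with sizes between $d+1$ and $2d+1$. On each block put a connected $d$-regular circulant graph with weights $W$. Join one node of each block, its port, to a hub by a unit edge, so that each hub receives at most $b=\lceil q/(m-1)\rceil$ ports.

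\begin{proposition}\label{prop_hub}
Under \eqref{eq_hub_range}, each of the $N-m+1$ block nodes has $\nu_k\ge\phi_2/135$.
\end{proposition}

\subsection{Bipartite Cores on a Ring}

Let $r=\lceil96\tau\rceil$ and suppose that
\begin{equation}\label{eq_ring_range}
W\le t,\qquad \alpha\ge1/t,\qquad \alpha N\ge4r .
\end{equation}
Put $q=\lfloor\alpha N/(4r)\rfloor$ and $a=\lceil(1-\alpha)N/q\rceil$, so that
\[
q(a+3r)\le(1-\alpha)N+4rq\le N .
\]
Take $q$ complete bipartite graphs with weights $W$, called cores, each with $a$ left nodes and $r$ right nodes. In each core choose one right node as the port. Arrange the ports and the $N-q(a+r)$ nodes outside the cores in a cycle with unit weights, with at least $2r$ nodes between consecutive ports. Haiman, Schildkraut, Zhang and Zhao \cite{haiman22} likewise join copies of a small graph by long paths to obtain many nearly equal eigenvalues. Here the shape of the core is adapted to the rank.

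\begin{proposition}\label{prop_ring}
Under \eqref{eq_ring_range}, each of the $qa\ge N-m+1$ left nodes has $\nu_k\ge\phi_3/30000$.
\end{proposition}

\section{Conclusions}\label{sec_conclusions}

For admissible shifts, connectivity and a moderate weight ratio suffice for the graph shift average to recover the ensemble mean at almost all nodes. The function $\Phi_L$ gives the worst-case error at every rank, and $\Phi_{L^2}$ does the same for the best bounded filter on undirected graphs. Both rates are sharp up to absolute constants, which we have not tried to optimize. The extremal graphs show that accuracy can be very uneven across a network: without a spectral gap, some nodes always converge polynomially fast while most may converge only logarithmically.

\appendices

\section{Variance of Graph Shift Averages: Proof of Proposition~\ref{prop_compare}}\label{app_compare}

\begin{proof}[Proof of Proposition~\ref{prop_compare}]
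On the closed unit disk $|f|\le1$, so $|f|^2\le|f|$.

In case (a), $\bB$ is irreducible, with eigenvectors $\bV$ and eigenvalues $2\operatorname{Re}\lambda_n$. Thus
\[
\rho_k=\sum_n\frac{|v_{k,n}|^2}{1+L(1-\operatorname{Re}\lambda_n)} .
\]
The claim follows from
\[
|f(z)|\le\min\Big\{1,\frac2{L|1-z|}\Big\}\le\frac3{1+L(1-\operatorname{Re}z)} .
\]

In cases (b) and (c), the coefficients of $f$ increase with $\ell$ and sum to one, while $|z|^\ell$ is nonincreasing. With $\theta=L/(1+L)$, Chebyshev's sum inequality gives
\begin{align*}
|f(z)|&\le\frac1L\sum_{\ell<L}|z|^\ell\le\frac2{1+L(1-|z|)}\\
&=\frac{2(1+\theta|z|)}{(1+L)(1-\theta^2|z|^2)}
\le\frac4{1+L}\sum_{j\ge0}(\theta|z|)^{2j}.
\end{align*}
In both cases $\bB$ has largest eigenvalue $\lambda_1$, and
\[
[\bB^{2j}]_{kk}=[(\bS\bS^{\Tr})^j]_{kk}=\sum_n|\lambda_n|^{2j}|v_{k,n}|^2 .
\]
So $g_k(f)$ is at most four times the sum of the even terms in the series \eqref{eq_resolvent} for $\rho_k$. The odd terms are nonnegative, whence $g_k(f)\le4\rho_k$.

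In case (c), the odd powers of $\bB$ have zero diagonal and $\bS\bS^{\Tr}=\bS^{\Tr}\bS$, so $\rho_{N+k}=\rho_k$. It remains to check irreducibility. The eigenvalues of $\bB$ are $\pm|\lambda_n|$, so $\lambda_1$ is simple. By normality, $(\bv_1,\bv_1)$ is a positive eigenvector for $\lambda_1$. Its restriction to any connected component is again such an eigenvector, so there is only one component.
\end{proof}

\section{Ranking the Resolvent: Proof of Lemmas~\ref{lem_geometry},~\ref{lem_shared}~and~\ref{lem_rank}}\label{app_rank}

Write $\bM=\bR^{-1}=(1+t)\bI-(t/\lambda)\bB$. For a set of nodes $\cT$ with complement $\cU$, the Schur complement formula gives
\[
\bE:=(\bR_{\cT\cT})^{-1}=\bM_{\cT\cT}-\bM_{\cT\cU}(\bM_{\cU\cU})^{-1}\bM_{\cU\cT}.
\]
Expanding in a Neumann series shows that $(\bM_{\cU\cU})^{-1}\ge\bI/(1+t)$ entrywise. Since $t/(1+t)\ge1/2$, distinct $i,k\in\cT$ satisfy
\begin{equation}\label{eq_schur}
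-E_{ik}\ge\frac t\lambda\,b_{ik}+\frac t{2\lambda^2}\sum_{j\in\cU}b_{ij}b_{jk}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem_geometry}]
(i) The matrix $\bR-\bR^2$ is positive semidefinite, so $\sum_jR_{ij}^2\le\rho_i$. Dividing by $\rho_i$ gives $\sum_je^{-2D(i,j)}\rho_j\le1$.

(ii) For $\cT=\{i,j\}$, inverting the $2\times2$ matrix and using \eqref{eq_schur} gives
\[
\frac t\lambda\le\frac{R_{ij}}{\rho_i\rho_j-R_{ij}^2}
=\frac1{2\sqrt{\rho_i\rho_j}\,\sinh D(i,j)} .
\]
The first claim follows since $D\le\sinh D$. Next, $[\bM\bR]_{ji}=0$ means that
\[
(1+t)R_{ji}=\frac t\lambda\sum_kb_{jk}R_{ki}\ge\frac t\lambda\,\rho_i .
\]
Hence $\sqrt{\rho_i\rho_j}\ge R_{ji}\ge\rho_i/(2\lambda)$, which gives the second claim.

(iii) From $[\bM\bR]_{ii}=1$ and $t\rho_i\ge2$ we get
\[
\frac t\lambda\sum_jb_{ij}R_{ji}=(1+t)\rho_i-1\ge\frac{t\rho_i}2 .
\]
As $b_{ij}R_{ji}\le W\sqrt{\rho_i\rho_j}$, this yields $\sum_{j\in\cN(i)}\sqrt{\rho_j}\ge\lambda\sqrt\sigma/(2W)$. Now use $\rho_j\ge\sqrt\sigma\sqrt{\rho_j}$.

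(iv) We have $\tr\bB^2\le W\mathbf{1}^{\Tr}\bB\mathbf{1}\le WN\lambda$. So at most $4WN/\lambda$ eigenvalues of $\bB$ exceed $\lambda/2$. Each of these contributes at most $1$ to $\tr\bR$, and each of the others at most $2/t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_shared}]
The computation is modeled on Foster's trace identity for electrical networks. Let $\bs=(\sqrt{\rho_i})_{i\in\cT}$. Since $\bE$ is positive definite,
\begin{align*}
|\cT|&\ge\tr(\bE\bR_{\cT\cT})-\bs^{\Tr}\bE\bs\\
&=\sum_{i\ne k}(-E_{ik})\sqrt{\rho_i\rho_k}\,\big(1-e^{-D(i,k)}\big).
\end{align*}
The common neighbor $j$ lies in $\cU$, so $-E_{ik}\ge t/(2\lambda^2)$ by \eqref{eq_schur}. Also $1-e^{-1}\ge1/2$. Therefore $|\cT|\ge|\cT|(|\cT|-1)\,t\sigma/(4\lambda^2)$.
\end{proof}

The next proof packs balls of bounded mass, as the spectral embedding method of \cite{lyons18} does. It also uses the standard fact that the neighborhoods of every third node on a shortest path are disjoint; see \cite{oliveira19} for a related use.

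\begin{proof}[Proof of Lemma~\ref{lem_rank}]
Put $K=500$, $\Phi=\Phi_t(\alpha)$ and $\sigma=K\Phi$. Since $\rho_k\le1$, we may assume $\sigma<1$, so that $\Phi$ equals the sum in \eqref{eq_rate}. Call $k$ \emph{noisy} if $\rho_k>\sigma$ and \emph{quiet} otherwise. Suppose that the lemma fails. Then at most $\alpha N$ nodes are quiet, and at least $(1-\alpha)N$ are noisy.

\emph{Preliminary bounds.} Let $\varphi=(1-\alpha)\Phi$ and $\Gamma=W/\varphi$. When $\alpha>0$, define $X$ and $\tau$ by \eqref{eq_tau}. The third term of \eqref{eq_rate} then gives
\begin{equation}\label{eq_third}
\varphi\ge\alpha/\tau\ge\alpha/\log t,\qquad \Gamma\le X .
\end{equation}
We have $\varphi\ge1/(2\sqrt t)$. This follows from the first term of \eqref{eq_rate} if $\alpha\le1/2$, and from \eqref{eq_third} otherwise. Summing $\rho_k$ over the noisy nodes and using Lemma~\ref{lem_geometry}(iv) gives $K\varphi\le4W/\lambda+2/t$. Since $2/t\le K\varphi/2$,
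\begin{equation}\label{eq_lambda}
\lambda\le\frac{8W}{K\varphi}.
\end{equation}
In particular $\Gamma\ge2\lambda\ge2$. Note also that $\sigma\ge K\varphi\ge K/\Gamma$ and $\sigma\ge2/t$.

Choose a maximal set of noisy nodes with pairwise distances at least $2$. Call its elements \emph{centers}, and let $Q$ be their number. The balls of radius $2$ about the centers cover the noisy nodes. By Lemma~\ref{lem_geometry}(i), each contains at most $e^4/\sigma$ of them. Hence
\begin{equation}\label{eq_centers}
Q\ge e^{-4}K\varphi N>9\varphi N .
\end{equation}
As $t\le2N^2$, this implies $Q\ge2$. We reach a contradiction in each of two cases.

\emph{Case 1: $\Gamma\le t^{1/8}$.} We show that many quiet nodes lie near each center $k$. Follow a simple path $k=i_0,i_1,\dots$ toward another center, and stop at the first node $i_n$ with $D(k,i_n)\ge1$. Let $s$ be the number of quiet nodes among $i_0,\dots,i_{n-1}$. By Lemma~\ref{lem_geometry}(i), at most $e^2/\sigma\le\Gamma$ of these $n$ nodes are noisy. So $n\le\Gamma+s\le\Gamma^{s+1}$.

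Each of $i_0,\dots,i_n$ comes at most $s+1$ steps after a noisy node of the path. By Lemma~\ref{lem_geometry}(ii), its value of $\rho$ is at least $\sigma\Gamma^{-2(s+1)}\ge\Gamma^{-2s-3}$. Adding the bounds on edge lengths from Lemma~\ref{lem_geometry}(ii),
\[
1\le D(k,i_n)\le\frac{n\lambda\,\Gamma^{2s+3}}{2t}\le\frac{\Gamma^{3s+5}}t .
\]
Thus $3s+5\ge\log t/\log\Gamma\ge8$, which gives
\[
s\ge\frac{\log t}{8\log\Gamma}\ge1 .
\]
So quiet nodes exist and $\alpha>0$. By \eqref{eq_third}, $s\ge\tau/8$. The open unit balls about the centers are disjoint, so \eqref{eq_third} and \eqref{eq_centers} give
\[
\alpha N\ge Q\tau/8>9\varphi N\tau/8\ge9\alpha N/8,
\]
a contradiction.

\emph{Case 2: $\Gamma>t^{1/8}$.} If $\alpha>0$, then \eqref{eq_third} gives $\tau<8$ and $\alpha\le8\varphi$. The latter also holds if $\alpha=0$. Since $\varphi<1/K$, we get $\alpha\le1/2$ and $\varphi\ge\Phi/2$. With the first two terms of \eqref{eq_rate}, we have
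\begin{equation}\label{eq_case2}
\alpha\le8\varphi,\qquad W/t\le\Phi^2,\qquad W^2\alpha/t\le16\varphi^4 .
\end{equation}
By Lemma~\ref{lem_geometry}(ii) and \eqref{eq_lambda}, adjacent noisy nodes are within distance
\[
\zeta:=\frac\lambda{2t\sigma}\le\frac{8W}{K^2\Phi^2t}\le\frac12 .
\]

We claim that each center $k$ is within distance $1/2$ of a noisy node that has a quiet neighbor. Call a node \emph{interior} if it and all its neighbors are noisy. Let $\mathcal{Z}$ be the set of nodes that are not interior or are farther than $1/2$ from $k$. It is nonempty because it contains the other centers. Take a path $k=i_0,\dots,i_n$ from $k$ to $\mathcal{Z}$ with the fewest edges, allowing $n=0$. The nodes $i_0,\dots,i_{n-1}$ are interior and within distance $1/2$ of $k$. The node $i_n$ is noisy, being either $k$ or a neighbor of an interior node.

Consider the $\lceil n/3\rceil$ sets $\cN(i_0),\cN(i_3),\dots$ with indices below $n$. They are disjoint, since a common element would shorten the path. They lie within distance $1/2+\zeta\le1$ of $k$. Parts (i) and (iii) of Lemma~\ref{lem_geometry} give $(n/3)\lambda\sigma/(2W)\le e^2$. Consequently
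\[
D(k,i_n)\le n\zeta\le\frac{3e^2W}{t\sigma^2}\le\frac{3e^2}{K^2}<\frac12 .
\]
As $i_n\in\mathcal{Z}$, it is not interior. This proves the claim.

Applying the claim to all centers gives $Q$ noisy nodes with pairwise distances at least $1$, each with a quiet neighbor. Apply Lemma~\ref{lem_shared} at every quiet node. Then \eqref{eq_lambda}, \eqref{eq_case2} and $\sigma\ge K\varphi$ give
\begin{align*}
\frac QN&\le\alpha\Big(1+\frac{4\lambda^2}{t\sigma}\Big)
\le8\varphi+\frac{256\,W^2\alpha}{K^3\varphi^3t}\\
&\le\Big(8+\frac{4096}{K^3}\Big)\varphi<9\varphi .
\end{align*}
This contradicts \eqref{eq_centers}.
\end{proof}

\section{Extremal Graphs: Proof of Propositions~\ref{prop_cycle}--\ref{prop_ring} and Lemma~\ref{lem_extremal}}\label{app_extremal}

Let $\bA$ be the adjacency matrix of the graph in question and $\lambda$ its largest eigenvalue. Inequalities between vectors are entrywise. We use the Collatz--Wielandt bound \cite[Ch.~8]{horn13}: if $\by$ is positive and $\bA\by\le\lambda'\by$, then $\lambda\le\lambda'$. We also need the following test.

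\begin{lemma}[Test vector]\label{lem_test}
Let $\bu$ be a nonnegative unit vector with $\bA\bu\ge\lambda_0\bu$, and suppose that $\lambda\le\lambda_0(1+1/(16t))$. If $\|\bA\be_k\|\le2\lambda_0u_k$, then $\nu_k\ge u_k^2/9$.
\end{lemma}
\begin{proof}
By the spectral theorem,
\[
\|(\bI-\bPi)\bu\|^2\le t\,\bu^{\Tr}(\bI-\bA/\lambda)\bu\le t(1-\lambda_0/\lambda)\le\tfrac1{16}.
\]
Since $\bA$ and $\bPi$ commute,
\begin{align*}
\lambda_0u_k&\le(\bA\bPi\be_k)^{\Tr}\bu+(\bA\be_k)^{\Tr}(\bI-\bPi)\bu\\
&\le\lambda\sqrt{\nu_k}+\lambda_0u_k/2 .
\end{align*}
Hence $\sqrt{\nu_k}\ge\lambda_0u_k/(2\lambda)\ge u_k/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_cycle}]
We have $\lambda\ge W$, and the eigenvalues are $\lambda-2(1-\cos(2\pi j/N))$ for $j$ modulo $N$. Such an eigenvalue is at least $(1-1/t)\lambda$ whenever $|j|\le y:=N\sqrt{W/t}/(2\pi)$. This accounts for $\min\{N,2\lfloor y\rfloor+1\}\ge\max\{1,N\phi_1/(2\pi)\}$ eigenvalues. By symmetry, $\nu_k=(\tr\bPi)/N$ for all $k$.
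\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_hub}]
We have $b\le1+1/(\alpha d)$ and $t/W^2\le\alpha/\phi_2^4$. Using $\alpha\le\phi_2$ and $d\ge5/\phi_2$,
\[
\frac{tb}{W^2}\le\frac\alpha{\phi_2^4}+\frac1{\phi_2^4d}\le\frac6{5\phi_2^3}\le\frac{d^3}{64}.
\]
Therefore $\gamma:=4b/(Wd)^2\le d/(16t)$. As $\alpha\ge1/t$, we have $\phi_2\ge t^{-1/2}$ and $d\le7\sqrt t$, so $\gamma\le1$.

Let $\by$ equal $Wd\gamma$ at hubs, $1+\gamma$ at ports, and $1$ elsewhere. At a block node that is not a port, $[\bA\by]_i\le W(d+\gamma)y_i$. At a port, $[\bA\by]_i=Wd+Wd\gamma=Wd\,y_i$. At a hub,
\[
[\bA\by]_i\le2b+2Wd\gamma=(Wd/2+2)y_i\le Wd\,y_i .
\]
Hence $\lambda\le W(d+\gamma)\le Wd(1+1/(16t))$.

For a block node $k$, let $\bu$ be the normalized indicator of its block and let $\lambda_0=Wd$. Then $\bA\bu\ge\lambda_0\bu$ and
\[
\|\bA\be_k\|^2\le W^2(d+1)\le\frac{4W^2d^2}{2d+1}\le4\lambda_0^2u_k^2 .
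\]
Lemma~\ref{lem_test} gives $\nu_k\ge1/(9(2d+1))\ge\phi_2/135$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_ring}]
The conditions $W\le t$ and $\alpha\ge1/t$ give $X\le t^3$. So $\tau\ge1/3$ and
\begin{equation}\label{eq_r}
32\le r\le99\tau .
\end{equation}
Since $\alpha N/(8r)\le q\le\alpha N/(4r)$, we also have
\begin{equation}\label{eq_a}
\frac1{2\alpha}\le\max\Big\{1,\frac{4r(1-\alpha)}\alpha\Big\}\le a\le1+\frac{8r(1-\alpha)}\alpha .
\end{equation}
In particular $a\le793/\phi_3$.

A \emph{unit} is a core together with the two paths of $r$ further nodes that leave its port along the ring. The units are disjoint and isomorphic. Let $\lambda_0$ be the largest eigenvalue of a unit, and let $\bu$ be its positive eigenvector of norm one, extended by zero. Then $\bA\bu\ge\lambda_0\bu$ and $\lambda_0\ge W\sqrt{ar}>4$.

Let $w_0$ be the value of $\bu$ at the port, let $w_1,\dots,w_r$ be its values along either path, and put $w_{r+1}=0$. Backward induction on $\lambda_0w_j=w_{j-1}+w_{j+1}$ gives $w_j\le w_{j-1}/(\lambda_0-1)$. So the squared entries on the two paths sum to at most $2w_0^2\sum_{j\ge1}9^{-j}\le1/4$. A unit is bipartite, so the squared entries on each color class sum to $1/2$. The class of the left nodes otherwise contains only path nodes. By symmetry, $u_k^2\ge1/(4a)$ at each left node $k$ of the unit.

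To bound $\lambda$, let $\by$ be the sum of the $q$ copies of $\bu$, plus $w_r$ at every ring node that is not a port. This vector is positive. At a core node that is not a port, $[\bA\by]_i=\lambda_0y_i$. At a port, $[\bA\by]_i=\lambda_0w_0+2w_r$. At any other ring node, edges belonging to no unit contribute at most $2w_r$ from the copies of $\bu$, and the added constant contributes at most $2w_r$. So there
\[
[\bA\by]_i\le\lambda_0(y_i-w_r)+4w_r\le\lambda_0y_i .
\]
It follows that $\lambda\le\lambda_0+2(\lambda_0-1)^{-r}$. By \eqref{eq_a} and $r\ge96\tau$,
\[
(\lambda_0-1)^2\ge\frac9{16}W^2ar\ge\frac{W\tau}\alpha=\frac X{\log X}\ge\sqrt X .
\]
Thus $(\lambda_0-1)^r\ge X^{24\tau}=t^{24}\ge8t$, and $\lambda\le\lambda_0(1+1/(16t))$.

Finally, a left node has $\|\bA\be_k\|=W\sqrt r\le2\lambda_0u_k$. Lemma~\ref{lem_test} gives $\nu_k\ge1/(36a)\ge\phi_3/30000$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_extremal}]
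Say that a quantity $y$ is \emph{attained} if one of the graphs of Sec.~\ref{sec_extremal} has $\nu_k\ge cy$ at $N-m+1$ or more nodes. Since $\Phi_t(\alpha)\le3\max_i\phi_i$, it suffices to attain each $\phi_i$. The cycle attains $\phi_1$ and $1/N$. If $W>t$, then $\phi_1=1$ and we are done. So assume $W\le t$.

Suppose that $\alpha<1/t$. Then $\phi_2\le\phi_1$. The third term of \eqref{eq_rate} increases with $\alpha$ because $X>e$. Evaluating it at $1/t$ gives $\phi_3\le3/(t-1)\le\phi_1$. So we may assume $\alpha\ge1/t$, and then \eqref{eq_r} holds.

Consider $\phi_3$. If $\alpha N\ge4r$, it is attained by Prop.~\ref{prop_ring}. Otherwise $\alpha N<396\tau$. For $\alpha\le1/2$ this gives $\phi_3\le792/N$. For $\alpha>1/2$ it gives $N<792\log(2N^2)$, so $N$ is bounded by an absolute constant. Either way, the cycle attains $\phi_3$.

Consider $\phi_2$. If $\alpha\le\min\{\phi_2,1/2\}$, then either Prop.~\ref{prop_hub} applies or $\phi_2<16/N$, and $\phi_2$ is attained. Otherwise $\alpha>\phi_2/2$, and we compare $\phi_2$ with $\phi_3$. If $\tau\le8$, then $\phi_3\ge\alpha/8\ge\phi_2/16$. If $\tau>8$, then $X<t^{1/8}$, so
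\[
\phi_2\le Wt^{-1/4}\le W/X=\alpha/\log t\le\phi_3 .
\]
Thus $\phi_2$ is attained in every case.
\end{proof}

\section{Special Cases: Proof of Corollaries~\ref{cor_unweighted}~and~\ref{cor_weights}}\label{app_special}

\begin{proof}[Proof of Corollary~\ref{cor_unweighted}]
The first two terms of \eqref{eq_rate} sum to $(1+(m-1)^{1/4})/\sqrt N\asymp m^{1/4}/\sqrt N$. For $2\le m\le N^{5/6}$ we have $\log X\asymp\log N$, so the third term has order $m/N$. The two orders cross at $m=N^{2/3}$. For $m\ge N^{5/6}$, the third term is at least $cm/(N\log N)$. Its ratio to $m^{1/4}/\sqrt N$ is then at least $cN^{1/8}/\log N$, which is bounded below. Finally, $\log X\asymp\log\log N$ for $m\ge N/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_weights}]
By Thm.~\ref{thm_wlln}, $P^*_{(m)}\to0$ if and only if $\Phi_N(\alpha)\to0$. The first claim follows from $\Phi_N(0)=\min\{1,\sqrt{W_N/N}\}$. For the second, let $\kappa=\log(W_N\log N)/\log N$. If $\alpha\ge1/2$, the third term of \eqref{eq_rate} has order $\kappa/(1-\alpha)$. So $\kappa\to0$ is necessary, and this is equivalent to $\log W_N=o(\log N)$. Conversely, if $\kappa\to0$, take $m_N=\lceil(1-\sqrt\kappa)N\rceil$ for large $N$. All three terms then tend to zero.
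\end{proof}

\section{Optimal Bounded Filters: Proof of Theorem~\ref{thm_filters}}\label{app_filters}

\begin{proof}[Proof of Theorem~\ref{thm_filters}]
By \eqref{eq_fejer}, $h_L(z)=(1-T_L(z))/(L^2(1-z))$, where $T_L$ is the Chebyshev polynomial. So $h_L$ is a polynomial of degree $L-1$ with $h_L(1)=1$. On $[-1,1]$,
\[
0\le h_L(z)\le\min\Big\{1,\frac2{L^2(1-z)}\Big\}\le\frac3{1+L^2(1-z)} .
\]
Hence $g_k(h_L)\le3\rho_k$ for $\bB=\bS$ and $t=L^2$. Lemma~\ref{lem_rank} and \eqref{eq_chebyshev} give the upper bound.

For the converse, take the graph of Lemma~\ref{lem_extremal} with $t=2L^2$. Markov's inequality \cite[Ch.~5]{borwein95} states that a polynomial of degree $n$ bounded by $1$ in absolute value on $[-1,1]$ has derivative bounded by $n^2$ there. So every bounded filter with $L$ taps satisfies $h\ge1/2$ on $[1-1/t,1]$, and $g_k(h)\ge\nu_k/4$. Comparing terms in \eqref{eq_rate} shows that $\Phi_{2L^2}(\alpha)\ge\Phi_{L^2}(\alpha)/2$. Thus $g_k(h)\ge c\,\Phi_{L^2}(\alpha)$ at $N-m+1$ or more nodes. This bound does not depend on $h$, so a single signal \eqref{eq_signal} serves for all bounded filters, and \eqref{eq_tight} completes the proof.
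\end{proof}

\end{document}
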